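# Convex cones in $\mathbb R^n$ with optimal self-concordance parameter 3 on which invariant barriers need parameter $n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal and the canonical barrier of a regular convex cone $K\subset\mathbb R^n$ have parameter $n$. They depend on the cone alone, and are therefore invariant, up to additive constants, under its automorphisms. We show that no construction with this property can adapt to the optimal parameter of every cone. For each $n\ge4$ we construct a cone whose optimal parameter equals 3, and on which every invariant logarithmically homogeneous self-concordant barrier has parameter at least $n$. The number 3 is the smallest possible here: if the optimal parameter is less than 3, then there is an invariant barrier with parameter less than $n$. The lower bound comes from integrating Hildebrand's cross-ratio inequality. The cones are obtained by a perturbation argument from the action of a non-compact Fuchsian group on the Lorentz cone.

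## 1 Introduction

An interior point method for conic programs over a regular (closed, with nonempty interior, containing no lines) convex cone $K\subset\mathbb R^n$ starts with the choice of a barrier. By a *barrier with parameter $\nu$* we mean a $C^3$ function $F:K^o\to\mathbb R$ with positive definite Hessian such that

$$|F'''(x)[h,h,h]|\le 2\,(F''(x)[h,h])^{3/2}\qquad\forall\,x\in K^o,\ h\in\mathbb R^n,\tag{1}$$

$$\lim_{x\to\partial K}F(x)=+\infty,\tag{2}$$

$$F(\alpha x)=F(x)-\nu\log\alpha\qquad\forall\,\alpha>0,\ x\in K^o.\tag{3}$$

The standard iteration bounds are proportional to $\sqrt\nu$ [16]. One therefore wants to know the infimum $\nu_{\rm opt}(K)$ of the possible parameters, and to have a construction which comes close to it.

The value of $\nu_{\rm opt}$ can be far below the dimension. For homogeneous cones it is the rank [10]. For general cones Hildebrand [11] bounded it from below in terms of projective cross-ratios. Recently Zhang, Fu and Dai [20] computed it for the power cone, and Pirau and Hildebrand [18] extended their lower bound to other cones.

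The general constructions, by contrast, come with the guarantee $\nu\le n$. This holds for the canonical barrier [7, 12], and for the universal barrier and its dual, the entropic barrier [4, 9, 16]. These constructions involve no choices, so they commute with linear changes of coordinates. Is there a construction of this kind whose parameter is controlled by $\nu_{\rm opt}(K)$ rather than by $n$?

Let $\operatorname{Aut}K$ be the group of linear automorphisms of $K$. Call a barrier $F$ *invariant* if $F\circ A-F$ is constant for every $A\in\operatorname{Aut}K$. Let $\nu_{\rm inv}(K)$ be the infimum of the parameters of invariant barriers. A coordinate-free construction produces invariant barriers, so the question is whether $\nu_{\rm inv}$ is bounded by a function of $\nu_{\rm opt}$.

The known optimal barriers on symmetric cones and on the power cone are invariant. Bubeck, Cohen, Lee and Li [3, Remark 3] suggested that optimal barriers of symmetric bodies might be symmetric for a general reason. We know of no published example with $\nu_{\rm inv}>\nu_{\rm opt}$.

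We answer the question in the negative. For every $n\ge4$ there is a regular cone $K\subset\mathbb R^n$ with

$$\nu_{\rm opt}(K)=3,\qquad\nu_{\rm inv}(K)=n$$

(Theorem 5.3, Corollary 6.3). Thus every coordinate-free construction has parameter at least $n$ on some cone with optimal parameter 3 (Corollary 5.4). The pair $(3,n)$ is extremal: one always has $\nu_{\rm inv}\le n$, and for $n\ge3$ the inequality is strict whenever $\nu_{\rm opt}<3$ (Theorem 6.2). Our cones are not given by formulas, and their automorphism groups are not compact. For compact groups the cost of invariance is bounded independently of $n$ (Proposition 7.1).

The mechanism is as follows. For an invariant barrier, the constants $F\circ A-F$ form a homomorphism, so they vanish on products of commutators. The cross-ratio inequality forbids this if the spectrum of such a product is very asymmetric and $\nu$ is small. A barrier which need not be invariant can use a quasimorphism in place of the homomorphism. A related effect is known for extremal quasiconformal maps on non-amenable coverings [15].

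Several tools are borrowed from convex projective geometry. These are bending [14], deformations of cusps [1, 5], and the passage from a complete Hessian metric to a convex domain [5, 19]. We prove the versions that we need.

The paper is organized as follows. Section 2 contains the lower bound for invariant barriers. Section 3 describes a model cone, and Section 4 a group containing one of its automorphisms as a product of commutators. In Section 5 we assemble the cone $K$ and its barrier. Section 6 shows that the result is sharp, and Section 7 treats compact groups. The self-concordance of the model barrier is verified in the appendix.

## 2 A lower bound for invariant barriers

Let $F$ be a barrier on $K$ with parameter $\nu$, and put $\|h\|_x=(F''(x)[h,h])^{1/2}$. We use the following standard facts [16, Sections 2.1 and 2.3]. We have $F'(x)[x]=-\nu$ and $F''(x)[x,\cdot]=-F'(x)$. Moreover,

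$$\|h\|_x<1\ \Rightarrow\ x+h\in K^o,\qquad\qquad e\in K\ \Rightarrow\ \|e\|_x\le-F'(x)[e].\tag{4}$$

Consequently

$$-F'(x)[e]\ge1\qquad\text{whenever } e\in K,\ x-e\notin K^o.\tag{5}$$

Applied to both summands of a decomposition $x=e+e'$ with $e,e'\in\partial K$, inequality (5) is the cross-ratio bound of [11, Lemma 3.1]. We need its integrated form.

**Lemma 2.1.** *Let $x,x'\in K^o$, and put $m=\max\{\lambda\mid x'-\lambda x\in K\}$ and $M=\min\{\lambda\mid\lambda x-x'\in K\}$. Then*
$$F(x)-F(x')\ge\log M+(\nu-1)\log m.$$

*Proof.* By (3) we have $F(x)-F(mx)=\nu\log m$. This settles the case $m=M$.

Otherwise put $e=x'-mx\in K$, $x_\sigma=mx+\sigma e$ and $\sigma_0=m/(M-m)$. Then
$$x_\sigma-(\sigma+\sigma_0)e=\sigma_0(Mx-x')\in\partial K.$$
Hence (5) gives $-F'(x_\sigma)[e]\ge(\sigma+\sigma_0)^{-1}$. Integration over $\sigma\in[0,1]$ yields $F(mx)-F(x')\ge\log(M/m)$. □

**Theorem 2.2.** *Let $A$ be a product of commutators in $\operatorname{Aut}K$. Let $\Lambda_+$ and $\Lambda_-$ be the largest and the smallest modulus of its eigenvalues, and suppose that $\Lambda_-<1$. Then*
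$$\nu_{\rm inv}(K)\ge1+\frac{\log\Lambda_+}{\log(1/\Lambda_-)}.$$

*Proof.* Let $F$ be an invariant barrier with parameter $\nu$. The map $B\mapsto F\circ B-F$ is a homomorphism from $\operatorname{Aut}K$ to $\mathbb R$, so $F\circ A=F$.

Fix $x\in K^o$ and equip $\mathbb R^n$ with the norm
$$|h|_x=\min\{\lambda\mid\lambda x\pm h\in K\}.\tag{6}$$
The operator norm of an automorphism $B$ then equals $|Bx|_x$. For $x'=A^kx$ the numbers in Lemma 2.1 are therefore $M=\|A^k\|$ and $m=\|A^{-k}\|^{-1}$. We get
$$0\ge\log\|A^k\|-(\nu-1)\log\|A^{-k}\|.$$
Dividing by $k$ and letting $k\to\infty$ gives $0\ge\log\Lambda_++(\nu-1)\log\Lambda_-$. □

## 3 The model cone

In Sections 3–5 the dimension $n\ge4$ is fixed. Write $x=(u,\tau,y,z)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^{n-3}$, and let $|\cdot|$ be the Euclidean norm. For $u>0$ put

$$s=\frac\tau u,\qquad H=\frac yu-\frac{s^2}2,\qquad\delta=H-\frac{|z|^2}{2u^2},\qquad Q=u^2\delta=uy-\frac{\tau^2+|z|^2}2.$$

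Then $X=\{u>0,\ Q>0\}$ is the interior of a Lorentz cone. It is preserved by the linear maps
$$P_\sigma(x)=\left(u,\ \tau+\sigma u,\ y+\sigma\tau+\tfrac12\sigma^2u,\ z\right),$$
which add $\sigma$ to $s$ and leave $u,z,H,\delta$ unchanged.

We now deform these objects. For $\varepsilon>0$ put $t=u+\varepsilon\tau$. On the set $\{u>0,\ t>0\}$ define

$$H_\varepsilon=\frac yu-\frac{t/u-1-\log(t/u)}{\varepsilon^2},\qquad\delta_\varepsilon=H_\varepsilon-\frac{|z|^2}{2u^2}.$$

The functions $uH_\varepsilon$ and $u\delta_\varepsilon$ are concave. Hence $C_\varepsilon=\{u>0,\ t>0,\ \delta_\varepsilon>0\}$ is an open convex cone. It is the exponential cone with $n-3$ additional Euclidean coordinates. The map

$$\Phi_\varepsilon(x)=e^{-\varepsilon s/n}\left(u,\ \ u\,\frac{e^{\varepsilon s}-1}{\varepsilon},\ \ uH+u\,\frac{e^{\varepsilon s}-1-\varepsilon s}{\varepsilon^2},\ \ z\right)$$

is a diffeomorphism from $\{u>0\}$ onto $\{u>0,\ t>0\}$, homogeneous of degree 1. It satisfies
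$$(t/u)\circ\Phi_\varepsilon=e^{\varepsilon s},\qquad H_\varepsilon\circ\Phi_\varepsilon=H,\qquad\delta_\varepsilon\circ\Phi_\varepsilon=\delta.$$
In particular $\Phi_\varepsilon(X)=C_\varepsilon$. As $\varepsilon\to0$, the map $\Phi_\varepsilon$ tends to the identity with all derivatives, uniformly on compact subsets of $\{u>0\}$.

The conjugate $P^\varepsilon_\sigma=\Phi_\varepsilon P_\sigma\Phi_\varepsilon^{-1}$ is again linear:

$$P^\varepsilon_\sigma(x)=e^{-\varepsilon\sigma/n}\left(u,\ \ e^{\varepsilon\sigma}\tau+\frac{e^{\varepsilon\sigma}-1}\varepsilon u,\ \ y+\frac{(e^{\varepsilon\sigma}-1)t-\varepsilon\sigma u}{\varepsilon^2},\ \ z\right).$$

This matrix is triangular. Its eigenvalues are

$$e^{(n-1)\varepsilon\sigma/n}\ \ \text{(once)},\qquad e^{-\varepsilon\sigma/n}\ \ (n-1\text{ times}).\tag{7}$$

Thus $P^\varepsilon_\sigma\in SL(n,\mathbb R)$, and $P^\varepsilon_\sigma\to P_\sigma$ as $\varepsilon\to0$.

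We need a barrier on $C_\varepsilon$ which, for small $\delta_\varepsilon$, resembles a multiple of the Lorentz barrier.

**Proposition 3.1.** *There is a smooth function $f:(0,\infty)\to\mathbb R$, with $f(\delta)=-\frac32\log\delta$ for $\delta\le1$, such that for all sufficiently small $\varepsilon>0$*
$$\Psi_\varepsilon=-\log t-2\log u+f(\delta_\varepsilon)\tag{8}$$
*is a barrier with parameter 3 on the closure of $C_\varepsilon$.*

The proof is given in the appendix. Substitution shows that

$$\Psi_\varepsilon\circ\Phi_\varepsilon=-\tfrac32\log Q+b(\delta)-\beta s,\qquad b(\delta)=f(\delta)+\tfrac32\log\delta,\qquad\beta=\left(1-\tfrac3n\right)\varepsilon.\tag{9}$$

Note that $b$ vanishes on $(0,1]$.

To verify (1) we use the case $\nu=3$ of a criterion of Hildebrand [13, Theorem 2]; see also [11, Lemma A.1].

**Lemma 3.2.** *Let $F$ be a $C^3$ function satisfying (3) with $\nu=3$ on the cone over an open convex subset $\Sigma$ of the hyperplane $\{u=1\}$. For $h$ tangent to $\Sigma$ put*
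$$G[h]=3F''[h,h]-F'[h]^2,\qquad T[h]=9F'''[h,h,h]-18F''[h,h]F'[h]+4F'[h]^3.$$
*Then $F$ has a positive definite Hessian and satisfies (1) if and only if $G\succ0$ and $|T|\le\sqrt2\,G^{3/2}$ at all points of $\Sigma$.* □

## 4 A deformation of a surface group

The rays of the 3-dimensional cone $X\cap\{z=0\}$ form a hyperbolic plane $\mathbb H$, with upper half-plane coordinate $s+i\sqrt{2H}$. Take a hyperbolic surface of finite area with genus $k=n-2\ge2$ and one cusp. Its fundamental group $\Gamma\subset SO_0(2,1)$ is free on generators $a_1,b_1,\dots,a_k,b_k$. We let $\Gamma$ act trivially on $z$. Then $\Gamma\subset SL(n,\mathbb R)$, and $\Gamma$ preserves $X$ and $Q$.

After a conjugation we may assume the following standard properties.

* The product $P=[a_1,b_1]\cdots[a_k,b_k]$ equals $P_\omega$ for some $\omega\ne0$. It generates the stabilizer $\Gamma_\infty$ of the cusp.
* The horoballs $\gamma\{H>1/4\}$, $\gamma\in\Gamma/\Gamma_\infty$, are pairwise disjoint.
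* For each $c\ge1/4$, the complement in $\mathbb H$ of all the horoballs $\gamma\{H>c\}$ is compact modulo $\Gamma$.

**Lemma 4.1.** *There are positive numbers $\varepsilon_i\to0$ and homomorphisms $\rho_i:\Gamma\to SL(n,\mathbb R)$ such that $\rho_i(P)=P^{\varepsilon_i}_\omega$, and $\rho_i(\gamma)\to\gamma$ for every $\gamma\in\Gamma$.*

*Proof.* Consider the map
$$\mu:SL(n,\mathbb R)^{2k}\to SL(n,\mathbb R),\qquad\mu(A_1,B_1,\dots,A_k,B_k)=[A_1,B_1]\cdots[A_k,B_k].$$
Recall that $\Gamma$ is free and that $P_\omega^\varepsilon\to P$. It therefore suffices to find points of $\mu^{-1}(P)$, arbitrarily close to $(a_1,\dots,b_k)$, at which $\mu$ is a submersion.

We first show that $\mu$ is a submersion wherever only scalar matrices commute with all $A_j,B_j$; compare [8]. Let $Z$ be a traceless matrix which is orthogonal, for the trace form, to the range of $d\mu\cdot\mu^{-1}$. Varying $A_1$ and $B_1$ shows that this range contains
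$$(\operatorname{Ad}_{A_1}-\operatorname{Ad}_{A_1B_1})\Xi\qquad\text{and}\qquad(\operatorname{Ad}_{A_1B_1}-\operatorname{Ad}_{A_1B_1A_1^{-1}})\Xi$$
for all traceless $\Xi$. Orthogonality to the first family says that $A_1^{-1}ZA_1$ commutes with $B_1$. Orthogonality to the second then gives $A_1^{-1}ZA_1=Z$. So $Z$ commutes with $A_1$, $B_1$ and $[A_1,B_1]$. The same argument now applies to $A_2,B_2$, and so on. Hence $Z$ is scalar, and $Z=0$.

We produce such points by bending. Since $k\ge2$, the commutator $[a_j,b_j]$ is neither trivial nor peripheral, so it is hyperbolic. In $\mathbb R^3=\{z=0\}$ it fixes a vector $v_j\neq0$ and preserves a complementary plane $E_j$.

Let $e_1,\dots,e_{n-3}$ be the coordinate vectors of the $z$-space. For $j\le n-3$, let $R_j$ rotate the pair $(v_j,e_j)$ by a small angle $\alpha\ne0$, and let it fix $E_j$ and the other $e_l$ pointwise. Put $R_k=I$ and
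$$A_j=R_ja_jR_j^{-1},\qquad B_j=R_jb_jR_j^{-1}.$$
The matrix $R_j$ commutes with $[a_j,b_j]$, so this tuple lies in $\mu^{-1}(P)$. It tends to $(a_1,\dots,b_k)$ as $\alpha\to0$.

Suppose that $Z$ commutes with all $A_j,B_j$. The Fuchsian group $\langle a_j,b_j\rangle$ is non-elementary, so it acts irreducibly on $\mathbb R^3$. Hence $V_j=R_j\mathbb R^3$ is the sum of the ranges of the matrices $C-I$ with $C\in\langle A_j,B_j\rangle$, and $Z$ preserves $V_j$. Since $V_j$ is irreducible and has odd dimension, $Z$ is scalar on it. Finally, $V_j\cap V_k\supset E_j$, and the $V_j$ together span $\mathbb R^n$. So $Z$ is scalar. □

Every homomorphism $\Gamma\to\mathbb R$ vanishes on $P$. The next lemma provides a substitute which does not. It uses a counting quasimorphism of Brooks [2].

**Lemma 4.2.** *There is a function $m:\Gamma\to\mathbb R$ such that $m(\gamma P)=m(\gamma)+\omega$ for all $\gamma$, and*
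$$\sup_{\gamma\in\Gamma}|m(\gamma a)-m(\gamma)|<\infty\qquad\text{for each }a\in\Gamma.$$

*Proof.* Let $N(\gamma)$ be the number of occurrences of $a_1b_1$ in the reduced word of $\gamma$, minus the number of occurrences of $b_1^{-1}a_1^{-1}$. Then $N(\gamma^{-1})=-N(\gamma)$ and $N(P^j)=j$.

Given $\gamma$ and $\gamma'$, write $\gamma=pc$, $\gamma'=c^{-1}q$ and $\gamma\gamma'=pq$ without cancellation. Each of the three junctions changes the count by at most 1. Hence
$$|N(\gamma\gamma')-N(\gamma)-N(\gamma')|\le3.$$
Choose a representative $\gamma_0$ in each coset $\gamma_0\Gamma_\infty$ and put $m(\gamma_0P^j)=\omega(N(\gamma_0)+j)$. Then $|m-\omega N|\le3|\omega|$, and both assertions follow. □

## 5 Main result

We shall put a new affine structure on $X$ and show that it is the structure of a convex cone.

Let $D:X\to\mathbb R^n$ be a local diffeomorphism. Derivatives of a function on $X$ will be taken in the charts given by $D$. A *segment* with velocity $h$ is a path $\alpha$ in $X$ with $D(\alpha(\sigma))=D(\alpha(0))+\sigma h$. Segments are integral curves of smooth vector fields. Hence maximal segments are unique, their joint domain of definition is open, and they depend continuously on $h$.

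**Lemma 5.1.** *Let $F:X\to\mathbb R$ be smooth with $F''\succ0$. Suppose there is $c>0$ such that, for all $x\in X$ and $\|h\|_x\le c$, the segment from $x$ with velocity $h$ exists on $[0,1]$. Then $D$ is injective, $D(X)$ is convex, and $F\circ D^{-1}$ tends to $+\infty$ at the boundary of $D(X)$.*

*Proof.* Suppose that a maximal segment $\alpha$ with velocity $h$ ends at a finite time $\sigma^*$. Then $(\sigma^*-\sigma)\|h\|_{\alpha(\sigma)}>c$ for $\sigma<\sigma^*$. Thus $(F\circ\alpha)''>c^2(\sigma^*-\sigma)^{-2}$, and
$$F(\alpha(\sigma))\to+\infty\qquad(\sigma\to\sigma^*).\tag{10}$$

Fix $x\in X$. Let $V$ be the set of $h$ for which the segment $\alpha_h$ from $x$ exists on $[0,1]$. It is open and star-shaped. The map $E(h)=\alpha_h(1)$ satisfies $D(E(h))=D(x)+h$, so $E(V)$ is open.

We claim that $E(V)$ is closed. Let $E(h_j)\to x'$. Then $h_j\to h=D(x')-D(x)$. By convexity, $F$ has a common upper bound on the segments $\alpha_{h_j}([0,1])$. By continuity the same bound holds for $F(\alpha_h(\sigma))$ at all $\sigma\in[0,1]$ where this is defined. Now (10) gives $h\in V$, and $E(h)=x'$.

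Since $X$ is connected, $E(V)=X$. So $D$ is injective and $D(X)$ is star-shaped about $D(x)$. As $x$ was arbitrary, $D(X)$ is convex.

Suppose that $F\circ D^{-1}$ were bounded above along a sequence tending to a boundary point. By convexity it would be bounded above on the half-open segment from $D(x)$ to that point. This contradicts (10). □

We now define $D$ and $F$. Let $Y=\{u>0,\ H>0\}$. This is a $\Gamma$-invariant open cone containing $X$. We regard functions on $\mathbb H$ as functions on $Y$ which are homogeneous of degree 0 and independent of $z$.

Let $w$ be a smooth function of $H$ with values in $[0,1]$, equal to 0 for $H\le1/3$ and to 1 for $H\ge1/2$. By the compactness property in Section 4, there is a smooth function $\psi\ge0$ with compact support in $\mathbb H$ such that

$$\sum_{\gamma\in\Gamma}\psi(\gamma^{-1}x)+\sum_{\gamma\in\Gamma/\Gamma_\infty}w(\gamma^{-1}x)=1.$$

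Both sums are locally finite. For $(\varepsilon,\rho)=(\varepsilon_i,\rho_i)$ as in Lemma 4.1, define on $Y$

$$D(x)=\sum_{\gamma\in\Gamma}\psi(\gamma^{-1}x)\,\rho(\gamma)\gamma^{-1}x+\sum_{\gamma\in\Gamma/\Gamma_\infty}w(\gamma^{-1}x)\,\rho(\gamma)\Phi_\varepsilon(\gamma^{-1}x),$$

$$S(x)=\sum_{\gamma\in\Gamma}\psi(\gamma^{-1}x)\,m(\gamma)+\sum_{\gamma\in\Gamma/\Gamma_\infty}w(\gamma^{-1}x)\left(m(\gamma)+s(\gamma^{-1}x)\right).$$

The terms do not depend on the coset representatives, because $\rho(P)\Phi_\varepsilon=\Phi_\varepsilon P$, $m(\gamma P)=m(\gamma)+\omega$ and $s\circ P=s+\omega$. These maps have the following properties.

(a) $D$ is homogeneous of degree 1, and $D\circ\gamma=\rho(\gamma)D$ for all $\gamma\in\Gamma$.

(b) As $i\to\infty$, $D$ tends to the identity with all derivatives, uniformly on compact subsets of $Y$.

(c) On each compact subset of $Y$, the functions $S\circ\gamma-m(\gamma)$ are bounded in $C^3$, uniformly in $\gamma\in\Gamma$.

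To see (c), note that $S\circ\gamma-m(\gamma)$ is given by the formula for $S$, with each coefficient $m(a)$ replaced by $m(\gamma a)-m(\gamma)$. Only finitely many $a$ contribute on a compact set, and Lemma 4.2 applies.

With $b$ and $\beta$ as in (9), define on $X$

$$F=-\tfrac32\log Q+\sum_{\gamma\in\Gamma/\Gamma_\infty}b(\delta\circ\gamma^{-1})-\beta S.\tag{11}$$

Since $\delta\le H$, the term with index $\gamma$ is supported in $\gamma\{H\ge1\}$. The function $F$ satisfies (3) with $\nu=3$. Only its last term fails to be $\Gamma$-invariant.

**Lemma 5.2.** *For all sufficiently large $i$, the map $D$ is a local diffeomorphism on $X$. Moreover, in the charts given by $D$, the function $F$ satisfies (1) and the hypotheses of Lemma 5.1.*

*Proof.* By (a), to check an assertion for $F$ at $\gamma x$ it suffices to check it for $F\circ\gamma$ at $x$. All assertions are also invariant under scaling of $x$.

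There is a compact set $W\subset Y\cap\{u=1,\ Q\ge0\}$, on which $H\circ\gamma^{-1}\le3/4$ for all $\gamma$, with the following property. Up to scaling and the action of $\Gamma$, every point of $X$ either satisfies $H>3/4$ or lies in $W$. Here we use the compactness property in Section 4 and the bound $|z|^2\le2H$ on $\{u=1,\ Q\ge0\}$. We treat the two cases separately.

*1. Points $x\in X$ with $H(x)>3/4$.*

On $X\cap\{H>1/2\}$ we have $D=\Phi_\varepsilon$. By (9) and (11), on the same set
$$F\circ\gamma=\Psi_\varepsilon\circ\Phi_\varepsilon-\beta m(\gamma).$$
Proposition 3.1 therefore gives positive definiteness and (1).

Let $\tilde x=\Phi_\varepsilon(x)$ and $\|h\|_x\le1/6$. By (4) we have $\tilde x+\sigma h\in C_\varepsilon$ for $|\sigma|<6$. On $C_\varepsilon$ the linear function $u$ and the concave function $uH_\varepsilon$ are positive. For $0\le\sigma\le1$ it follows that
$$u(\tilde x+\sigma h)\le\tfrac76u(\tilde x),\qquad(uH_\varepsilon)(\tilde x+\sigma h)\ge\tfrac56(uH_\varepsilon)(\tilde x).$$
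Hence $H_\varepsilon(\tilde x+\sigma h)\ge\frac57\cdot\frac34>\frac12$. So $\Phi_\varepsilon^{-1}(\tilde x+\sigma h)$, $0\le\sigma\le1$, is the required segment.

*2. Points $x\in W\cap X$.*

Choose $r>0$ such that the Euclidean balls $B(x,3r)$, $x\in W$, lie in a compact set $W'\subset Y$ on which $H\circ\gamma^{-1}<1$ for all $\gamma$. By (b), for large $i$ the restriction of $D$ to $B(x,3r)$ is a diffeomorphism onto a set containing $B(x,2r)$. Its inverse $E$ tends to the identity in $C^3$ on $B(x,2r)$. Moreover, a positive multiple of $x$ equals $E(\tilde x)$ for some $\tilde x\in B(x,r)$ with $u(\tilde x)=1$. All estimates in this part are uniform in $x\in W$ and $\gamma\in\Gamma$.

The middle term of (11) vanishes on $\gamma W'$. Define on $B(x,2r)$
$$\hat Q=\left(Q\,e^{\frac23\beta(S\circ\gamma-m(\gamma))}\right)\circ E.$$
On the set $\{\hat Q>0\}$, the function $F\circ\gamma\circ E$ differs by a constant from $\hat F=-\frac32\log\hat Q$. By (b), (c) and $\beta\to0$, we have $\hat Q\to Q$ in $C^3$.

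On the hyperplane $\{u=1\}$, the forms of Lemma 3.2 for $\hat F$ are

$$G[h]=\frac94\left(\frac{\hat Q'[h]^2}{\hat Q^2}-\frac{2\hat Q''[h,h]}{\hat Q}\right),\qquad T[h]=-\frac{27}2\,\frac{\hat Q'''[h,h,h]}{\hat Q}.$$

Let $M=1+\max_{W'}|Q|$, so that $\hat Q\le M$ for large $i$. On this hyperplane $Q=y-(\tau^2+|z|^2)/2$. Hence $Q'''=0$, and the form $Q'[h]^2/(2M)-2Q''[h,h]$ is positive definite, uniformly on $W'\cap\{u=1\}$. So there is $c_0>0$ such that for large $i$, wherever $\hat Q>0$,

$$G[h]\ge\frac12\hat F'[h]^2+c_0\frac{|h|^2}{\hat Q},\qquad|T[h]|\le o(1)\frac{|h|^3}{\hat Q}\le o(1)\sqrt M\left(\frac{|h|^2}{\hat Q}\right)^{3/2}.\tag{12}$$

Lemma 3.2, applied to a small ball around $\tilde x$, gives positive definiteness and (1). Together with part 1, this establishes both properties on all of $X$.

It remains to extend segments. Write an arbitrary vector as $v=h+\alpha\tilde x$ with $h$ tangent to $\{u=1\}$. By homogeneity,
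$$3\hat F''(\tilde x)[v,v]=G[h]+(\hat F'[h]-3\alpha)^2.$$
By (12), the right-hand side controls $|h|^2$, $\hat F'[h]^2$ and hence $\alpha^2$. So $|v|\le C\|v\|_{\tilde x}$ with a uniform constant $C$.

Let $\|v\|_{\tilde x}\le\min(1/2,\,r/C)$. Then $\tilde x+\sigma v$ stays in $B(x,2r)$ for $0\le\sigma\le1$. As long as $\hat Q$ remains positive, the function $\phi(\sigma)=\hat F(\tilde x+\sigma v)$ satisfies (1). That is, $(\phi'')^{-1/2}$ is 1-Lipschitz. Its initial value is at least 2, so $\phi''\le1$ and $\phi$ is bounded. Therefore $\hat Q$ cannot reach zero on $[0,1]$, and $E(\tilde x+\sigma v)$ is the required segment. □

**Theorem 5.3.** *For every $n\ge4$ there is a regular convex cone $K\subset\mathbb R^n$ which has a barrier with parameter 3, and on which every invariant barrier has parameter at least $n$.*

*Proof.* Fix a large $i$. By Lemmas 5.1 and 5.2, $D(X)$ is an open convex cone. Let $K$ be its closure. The function $\tilde F=F\circ D^{-1}$ has a positive definite Hessian on $K^o=D(X)$ and satisfies (1)–(3) with $\nu=3$.

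We check that $K$ contains no line. For $e\in K^o$, the convex function $\sigma\mapsto\tilde F(x+\sigma e)$ tends to $-\infty$ by (3). Hence $\tilde F'[e]\le0$ everywhere, and by continuity this holds for all $e\in K$. If $\pm e\in K$, then $\tilde F'[e]$ vanishes identically. So $\tilde F''[e,e]=0$ and $e=0$.

By (a) we have $\rho(\Gamma)\subset\operatorname{Aut}K$. Thus $P^\varepsilon_{|\omega|}=\rho(P)^{\pm1}$ is a product of commutators in $\operatorname{Aut}K$. By (7) it has $\Lambda_-<1$ and $\log\Lambda_+=(n-1)\log(1/\Lambda_-)$. Theorem 2.2 gives $\nu_{\rm inv}(K)\ge n$. □

**Corollary 5.4.** *Let $n\ge4$. Suppose that a barrier $F_K$ is assigned to every regular convex cone $K\subset\mathbb R^n$, in such a way that $F_{AK}\circ A-F_K$ is constant for all $A\in GL(n,\mathbb R)$. Then there is a cone $K$ which has a barrier with parameter 3, but for which the parameter of $F_K$ is at least $n$.* □

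The corollary assumes no continuity or computability of the assignment.

## 6 Relation with the universal barrier

In this section we show that the numbers 3 and $n$ in Theorem 5.3 are sharp. Up to an additive constant, the universal barrier of $K$ is [9]

$$U(x)=\log\int_{K^*}e^{-\langle\xi,x\rangle}\,d\xi,$$

where $K^*$ is the dual cone. It is invariant, and it satisfies (2) and (3) with $\nu=n$.

Let $\xi$ be a random vector with density proportional to $e^{-\langle\xi,x\rangle}$ on $K^*$. Then $U''(x)[h,h]$ is the variance of $\langle\xi,h\rangle$, and $-U'''(x)[h,h,h]$ is its third central moment. For $h\ne0$ this variable has a log-concave density. The inequality in the next lemma is [4, Lemma 2]. We also need its equality case, and use a sign-change argument as in [6].

**Lemma 6.1.** *A log-concave density $p$ on $\mathbb R$ with mean 0 and variance 1 has third moment at most 2. Equality holds only for $p_0(\sigma)=e^{-\sigma-1}\mathbf 1_{\sigma>-1}$.*

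*Proof.* The density $p_0$ has mean 0, variance 1 and third moment 2. We have $p\ge p_0$ on $(-\infty,-1)$. By log-concavity, the set $\{\sigma>-1\mid p\ge p_0\}$ is an interval. Let $\sigma_1\le\sigma_2$ be its endpoints, with $\sigma_1=\sigma_2=-1$ if it is empty.

If $\sigma_2=\infty$, then $(\sigma+1)(\sigma-\sigma_1)(p-p_0)$ is nonnegative with integral zero. So $p=p_0$ almost everywhere.

Otherwise $(\sigma+1)(\sigma-\sigma_1)(\sigma-\sigma_2)(p-p_0)$ is nonpositive, and its integral is the difference of the third moments. Both assertions follow. □

**Theorem 6.2.** *Let $K\subset\mathbb R^n$, $n\ge3$, be a regular convex cone. Then $\nu_{\rm inv}(K)\le n$. If $\nu_{\rm opt}(K)<3$, then a multiple of $U$ is an invariant barrier with parameter less than $n$.*

*Proof.* Let $\kappa$ be the supremum of $|U'''(x)[h,h,h]|/(2\,U''(x)[h,h]^{3/2})$ over all $x\in K^o$ and $h\ne0$. Then $\kappa^2U$ is an invariant barrier with parameter $\kappa^2n$. Lemma 6.1 gives the known bound $\kappa\le1$. We assume $\kappa=1$ and show that every barrier on $K$ has parameter $\nu\ge3$.

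*1. A limit cone.* Take a sequence $(x_j,h_j)$ approaching the supremum. For each $j$ choose coordinates in which $U''(x_j)=I$ and $x_j$ is the fixed vector $x=(\sqrt n,0,\dots,0)$. Normalize $|h_j|=1$. Let $K_j$ be the cone $K$ in these coordinates.

By (4), $K_j$ contains the unit ball around $x$ and is contained in $\{e\mid|e|\le\langle x,e\rangle\}$. Along a subsequence $h_j\to h$, and the compact sections of $K_j$ and $K_j^*$ converge to those of a regular cone $K_\infty$ and its dual. The moments of $\xi$ converge as well.

After a possible change of sign of $h$, Lemma 6.1 shows that for $K_\infty$ the variable $\langle\xi,h\rangle$ is a translate of a standard exponential variable. Its support is a cone, so it is itself standard exponential.

*2. The limit cone splits.* Write $\xi=\langle\xi,x\rangle\,\zeta$. The factors are independent. The first has the Gamma distribution with shape $n$, and $\zeta$ is uniform on $\Delta=K_\infty^*\cap\{\langle\cdot,x\rangle=1\}$.

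Hence the $l$-th moment of $\langle\zeta,h\rangle$ is $l!/(n(n+1)\cdots(n+l-1))$. These are the moments of the density $(n-1)(1-\sigma)^{n-2}$ on $[0,1]$. So $\langle\cdot,h\rangle$ has range $[0,1]$ on $\Delta$, and the part $\Delta\cap\{\langle\cdot,h\rangle\ge\sigma\}$ has relative volume $(1-\sigma)^{n-1}$.

Choose $\zeta_0\in\Delta$ with $\langle\zeta_0,h\rangle=1$. For $\sigma<1$, the body $\sigma\zeta_0+(1-\sigma)\Delta$ lies in this part and has the same volume, so the two coincide. It follows that $\Delta$ is a pyramid with apex $\zeta_0$ over $\Delta\cap h^\perp$. Therefore $K_\infty$ is isomorphic to $\mathbb R_+\times K'$, where $K'$ is regular of dimension $n-1\ge2$.

*3. The lower bound.* Let $e_1$ generate the factor $\mathbb R_+$. Choose $e_2,e_3\in\partial K'$ whose sum is interior to $K'$. Then $x'=e_1+e_2+e_3$ is interior to $K_\infty$, and each $x'-e_l$ is on its boundary.

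For $\eta>0$, the vector $e_l+\eta x'$ is interior to $K_\infty$, while $x'-(e_l+\eta x')\notin K_\infty$. The same holds for $K_j$ when $j$ is large. Apply (5) at $x'$ to a barrier on $K_j$ with parameter $\nu$, and sum over $l$. This gives $(1+3\eta)\nu\ge3$. Since $K_j$ is isomorphic to $K$ and $\eta$ is arbitrary, $\nu\ge3$. □

**Corollary 6.3.** *The cone of Theorem 5.3 has $\nu_{\rm opt}=3$ and $\nu_{\rm inv}=n$. For every $n\ge4$, the least value of $\nu_{\rm opt}(K)$ among regular cones $K\subset\mathbb R^n$ with $\nu_{\rm inv}(K)=n$ is 3.* □

## 7 Compact groups of automorphisms

The effect of Theorem 5.3 cannot be produced by a compact group. The proof averages a convex consequence of (1); see [17] for a study of the convex relaxation of the barrier parameter.

**Proposition 7.1.** *Let $F$ be a barrier on $K$ with parameter $\nu$, and let $\mathcal G\subset\operatorname{Aut}K$ be a compact group. Then $K$ has a $\mathcal G$-invariant barrier with parameter $\nu^3$.*

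*Proof.* With the norm (6), relations (4) give $|h|_x\le\|h\|_x\le\nu|h|_x$. For the second inequality, write $h$ as half the difference of the vectors $|h|_xx\pm h\in K$. Hence
$$F''[h,h]\ge|h|_x^2,\qquad|F'''[h,h,h]|\le2\nu|h|_xF''[h,h].$$
These inequalities hold for every $F\circ A$ with $A\in\mathcal G$, so they hold for the Haar average $\bar F$. Thus $|\bar F'''|\le2\nu(\bar F'')^{3/2}$, and $\nu^2\bar F$ satisfies (1). It satisfies (2) by compactness of $\mathcal G$, and (3) with parameter $\nu^3$. □

We do not determine whether the exponent 3 can be lowered. In particular, Theorem 5.3 says nothing about the finite symmetry groups considered in [3].

## A Self-concordance of function (8)

Here we prove Proposition 3.1. The scalings, the maps $P^\varepsilon_\sigma$, and the maps
$$(u,\tau,y,z)\mapsto\left(u,\ \tau,\ y+\langle a,z\rangle+\tfrac12u|a|^2,\ z+ua\right),\qquad a\in\mathbb R^{n-3},$$
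preserve $\delta_\varepsilon$. They change any function of the form (8) by an additive constant. So it suffices to check positive definiteness and (1) at the points $(1,0,\delta,0)$ with $\delta>0$.

We begin with the profile $-\log\delta$. The computation is the compatibility argument of [16, Chapter 5].

**Lemma A.1.** *For every $\varepsilon>0$, the function $B=-\log t-2\log u-\log\delta_\varepsilon$ is a barrier with parameter 3 on the closure of $C_\varepsilon$.*

*Proof.* We have $B=-\log t-\log u-\log\zeta$, where
$$\zeta=u\delta_\varepsilon=y-\frac{t-u-u\log(t/u)}{\varepsilon^2}-\frac{|z|^2}{2u}\le y.$$
Thus $t,u,\zeta$ are bounded on bounded subsets of $C_\varepsilon$. At each boundary point one of them tends to 0. This gives (2), and (3) is clear.

At $(1,0,\delta,0)$, differentiate along a vector $h$, and let $a,b$ be the derivatives of $t,u$. Then
$$\zeta''=-\frac{(a-b)^2}{\varepsilon^2}-|h_z|^2,\qquad\zeta'''=\frac{(a-b)^2(2a+b)}{\varepsilon^2}+3b|h_z|^2.$$
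Put $\alpha_1=|\zeta'|/\zeta$, $\alpha_2=\sqrt{a^2+b^2}$ and $\alpha_3=\sqrt{-\zeta''/\zeta}$. Since $|\zeta'''|\le3\alpha_2|\zeta''|$, we obtain
$$B''=\alpha_1^2+\alpha_2^2+\alpha_3^2,\qquad|B'''|\le2\alpha_1^3+2\alpha_2^3+3(\alpha_1+\alpha_2)\alpha_3^2.$$
The first expression vanishes only for $h=0$. If it equals 1, then the bound on $|B'''|$ equals $3(\alpha_1+\alpha_2)-(\alpha_1+\alpha_2)^3\le2$. □

We now choose $f$. Let $\chi$ be a smooth nondecreasing function which equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and equals $1-e^{-1/(1-\sigma)}$ for $\sigma$ slightly less than 1. For $\eta>0$ define

$$r(\delta)=\int_0^\delta\frac{2+\chi(\eta\log\sigma)}3\,d\sigma,\qquad f(\delta)=-\int_1^\delta\frac{d\sigma}{r(\sigma)},$$

and put $p=r'$, $\theta=rr''/2$ and $\delta_1=e^{1/\eta}$. We have $2\delta/3\le r\le\delta$ and $0\le\theta\le\eta\max\chi'/6$. Fix $\eta$ so small that $\theta\le1/18$. Then:

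* $p$ is nondecreasing, and $2/3\le p<1$ for $\delta<\delta_1$;
* $(p,\theta)=(1,0)$ for $\delta\ge\delta_1$;
* $\theta>0$ just below $\delta_1$, and $(1-p)/\theta\to0$ as $\delta\uparrow\delta_1$.

On $(0,1]$ we have $f=-\frac32\log\delta$, as required. The function $f+\log\delta$ is nonincreasing. It has a finite limit at infinity, because $\delta-r$ is eventually constant. So $\Psi_\varepsilon-B$ is bounded below, and $\Psi_\varepsilon$ satisfies (2).

It remains to verify the conditions of Lemma 3.2. The derivatives of $f$ are
$$f'=-\frac1r,\qquad f''=\frac p{r^2},\qquad f'''=-\frac{2(p^2-\theta)}{r^3}.$$
At the point $(1,0,\delta,0)$, write a tangent vector of $\{u=1\}$ as $h=(0,\ \sqrt r\,v,\ r\xi,\ \sqrt r\,w)$. Put $R=v^2+|w|^2$ and $\lambda=\varepsilon\sqrt r$. The first three derivatives of $\delta_\varepsilon$ along $h$ are $r\xi$, $-rR$ and $2r\lambda v^3$. Hence

$$\begin{aligned}\Psi_\varepsilon'&=-\lambda v-\xi,\\ \Psi_\varepsilon''&=\lambda^2v^2+p\xi^2+R,\\ \Psi_\varepsilon'''&=-2(\lambda^3+\lambda)v^3-2(p^2-\theta)\xi^3-3p\xi R.\end{aligned}$$

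So the forms $G$ and $T$, in the variables $(\xi,v,w)$, depend only on $(\lambda,p,\theta)$. The parameter $\theta$ enters only through a term $18\theta\xi^3$ in $T$. Since $T$ is odd, we must show that $G\succ0$ and that
$$\mathcal E(\lambda,p,\theta):=\sqrt2\,G^{3/2}+T\ge0$$
on the sphere $\xi^2+R=1$.

For the function $B$, the same formulas hold with $r=\delta$, $p=1$ and $\theta=0$. Lemmas A.1 and 3.2 therefore give

$$G\succ0\quad\text{and}\quad\mathcal E\ge0\qquad\text{at }(\lambda,1,0),\text{ for all }\lambda>0.\tag{13}$$

For $\lambda=0$ we compute
$$G=(3p-1)\xi^2+3R,\qquad T=\big(18\theta-2(3p-1)(3p-2)\big)\xi^3-9(3p-2)\xi R.$$
In particular, $G$ is uniformly positive definite for $p\in[2/3,1]$ and small $\lambda$. Strict convexity of $\sigma\mapsto\sigma^{3/2}$ gives, at $\lambda=0$,
$$\sqrt2\,G^{3/2}\ge\sqrt{\frac{3p-1}2}\,\Big(2(3p-1)|\xi|^3+9|\xi|R\Big),$$
with strict inequality if $R>0$. For $p\in[2/3,1]$ we have $0\le3p-2\le\sqrt{(3p-1)/2}$, and the second inequality is strict for $p<1$. Also $0\le18\theta\le1<\sqrt2(3p-1)^{3/2}$. Comparing coefficients, we obtain on the sphere

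$$\mathcal E(0,p,\theta)>0\qquad\text{for }2/3\le p<1,\ 0\le\theta\le1/18,\tag{14}$$

$$\mathcal E(0,1,0)>0\qquad\text{except at the point }\xi=1.\tag{15}$$

We distinguish three ranges of $\delta$. In the last two we have $\lambda\le\varepsilon\sqrt{\delta_1}$, so $\lambda$ is uniformly small when $\varepsilon$ is small.

*1. $\delta\ge\delta_1$.* Here (13) applies.

*2. $\delta_2\le\delta<\delta_1$, where $\delta_2$ is fixed sufficiently close to $\delta_1$.* On the part $\xi\le1/2$ of the sphere, (15) and compactness give $\mathcal E>0$ for all $(\lambda,p,\theta)$ near $(0,1,0)$. On the part $\xi\ge1/2$, let $M$ be a Lipschitz constant of $\mathcal E$ with respect to $p$, valid for all small $\lambda$. By (13),
$$\mathcal E(\lambda,p,\theta)\ge\mathcal E(\lambda,1,0)-M(1-p)+18\theta\xi^3\ge\tfrac94\theta-M(1-p).$$
This is nonnegative once $\delta_2$ is close enough to $\delta_1$, because $(1-p)/\theta\to0$.

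*3. $0<\delta\le\delta_2$.* Here $(p,\theta)$ ranges over a compact subset of the region in (14). Hence $\mathcal E>0$ for all sufficiently small $\lambda$.

Thus, for all sufficiently small $\varepsilon$, the function $\Psi_\varepsilon$ has a positive definite Hessian and satisfies (1) on $C_\varepsilon$. This proves Proposition 3.1. □
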